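\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Do}{D_{\textnormal{o}}}
\newcommand{\Df}{D_{\textnormal{f}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title[Tail Completion from Censored Transitions]{Tail Completion from Censored Transitions for Continuous-Time Policy Evaluation with L\'evy Dynamics}
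\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies continuous-time policy evaluation when the state is sampled at a fixed time step and all transitions longer than some radius may be missing. We compute the law of the missing transitions from that of the retained ones by an explicit formula that uses no parametric model of the jumps. The result holds in every dimension, for every step and radius, and without reversibility. It covers three classes of dynamics with periodic coefficients: elliptic jump-diffusions that depend analytically on the state, equations with analytic coefficients driven by $2\alpha$-stable noise with $\alpha>1/2$, and elliptic divergence-form diffusions with Lipschitz coefficients, possibly time-changed by a subordinator with positive drift. On the torus, an error $\eps$ near the diagonal produces an error $\eps^{1-o(1)}$ in the whole transition operator. For Brownian and stable noise on the torus, with analytic coefficients, known $\alpha$, a smooth sampling density and a small fixed step, $n$ independent censored transitions then give the value function with error $n^{-1/2+\eta}$ for any $\eta>0$. Finally, we prove that compound Poisson jumps added to a given L\'evy process are identified from a bounded window exactly when that process has unbounded variation in every direction.
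\end{abstract}

\maketitle

\section{Introduction}

Many problems in reinforcement learning (RL) concern a state that evolves in continuous time, is recorded at discrete instants, and is exposed to rare large shocks. To evaluate a fixed policy in such a system, Ye, Tian and Zhu \cite{YTZ} use the dynamics
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t+\sigma(X_{t-})\,dL^\alpha_t ,
\end{equation}
where $W$ is a Brownian motion and $L^\alpha$ is an isotropic $2\alpha$-stable process. With $\Do=\frac12\Sigma\Sigma^T$ and $\Df=|\sigma|^{2\alpha}$, the generator is $\cL=b\cdot\nabla+\Do:\nabla^2-\Df(-\Delta)^\alpha$. The target is the value function
\begin{equation}\label{eq:value}
V(x)=\E\Big[\int_0^\infty e^{-\beta t}r(X_t)\,dt\,\Big|\,X_0=x\Big],
\end{equation}
which solves $(\beta-\cL)V=r$ for a given reward $r$ and discount $\beta>0$.

A central concern of \cite{YTZ} is \emph{censored} data, from which large increments have been removed. The remedy proposed there reweights the surviving large increments until their share agrees with the fitted stable model. It performs well in experiments. Its analysis is left open, as are the recovery error, state-dependent exponents and higher dimensions. Behind these problems lies a more basic one. Do the retained data determine the missing tail, or is the tail supplied by the stable assumption? If the data determine it, how much accuracy does censoring cost?

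We show that for broad classes of dynamics the data do determine the tail, and that on a compact state space the cost is smaller than any power of the error. Let $K$ be the joint density of two consecutive states, and let $K_{AB}$ be the integral operator formed by the transitions from a set $A$ to a set $B$. Suppose that the transitions $A'\to B$, $A\to B$ and $A\to B'$ are short enough to be retained, while $A'\to B'$ is not. Our method rests on the identity
\begin{equation}\label{eq:formula}
K_{A'B'}=\lim_{\eps\to0}\,K_{A'B}\,\big(K_{AB}^*K_{AB}+\eps^2\big)^{-1}K_{AB}^*\,K_{AB'} .
\end{equation}
Repeating it fills in the whole kernel. The formula involves no drift, diffusion matrix, exponent or jump law. It replaces the iteration of \cite{YTZ}, which we do not analyze.

The main results are the following. All coefficients are periodic, and the precise classes are given in Section \ref{sec:setting}.
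\begin{enumerate}
\item \textit{Short transitions determine long ones.} At any one time step, the transition density on an arbitrarily thin neighborhood of the diagonal, known up to a factor depending on the starting point, determines the whole density. This holds for elliptic jump-diffusions that are analytic in the state, with a nonparametric jump kernel, and for analytic stable equations with $\alpha>1/2$. It also holds for non-reversible diffusions with unknown Lipschitz coefficients, and for their time changes by subordinators with positive drift.
\item \textit{On the torus, completion is almost lossless.} In the same classes, an explicit algorithm turns an error $\eps$ near the diagonal into an error $\eps^{1-o(1)}$ everywhere. For independent transitions and a sufficiently smooth sampling density, projection estimators therefore keep the convergence exponent that they have without censoring. We deduce error bounds for policy evaluation.
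\item \textit{A sharp condition on the noise.} Compound Poisson jumps added to a given L\'evy process are identified from a bounded window if and only if that process has unbounded variation in every direction. For stable noise without a Brownian part, the threshold is $\alpha=1/2$.
\end{enumerate}

\noindent{\bf Related work.}
Guarantees for continuous-time RL from discrete observations, such as \cite{Zhu,MZ,YZYZ}, use complete transitions. So does nonparametric inference at a fixed step \cite{GHR,Nickl}, where \cite{Nickl} estimates the transition operator of a reflected reversible diffusion at a rate of the form $n^{-m/(2m+d)}$. A single truncated density can be extrapolated under strong smoothness assumptions \cite{DKTZ}. For functions bounded in a complex strip, however, continuation yields only a fixed power $\eps^\theta$, with $\theta<1$ depending on the window.

The closest work in method is the completion of covariance kernels from a neighborhood of the diagonal \cite{DP,DHHK,WP}. Our recursion is a nonsymmetric, regularized form of the one in \cite{WP}, and for matrices \eqref{eq:formula} is the skeleton decomposition \cite{GTZ}. The covariance theory relies on positive definiteness, and exact skeleton decompositions rely on finite rank. Our kernels have neither property. We use instead inequalities that control a solution of the Kolmogorov equation by its values on a small set at one time. For heat equations these come from control theory \cite{LR,PW}. To our knowledge, their use for completing a kernel is new.

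Infinitely divisible laws determined by a half-line are a classical subject \cite{Ibr,OU}. Berger and Schilling \cite{BS} characterize unique continuation for L\'evy generators, whereas our third result concerns the semigroup at one time. In one dimension it is closely related to the gap theorems of Levinson, Beurling and de Branges \cite{Koosis}.

Section \ref{sec:setting} describes the dynamics and the data. Section \ref{sec:methods} gives the method and its guarantees, Section \ref{sec:limits} shows what fails outside our assumptions, and Section \ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Problem Setting}\label{sec:setting}

The state space $\mathbb S$ is $\R^d$ or $\T^d=\R^d/2\pi\mathbb Z^d$. In the second case states are recorded modulo the period. As in \cite{YTZ}, all coefficients are $2\pi$-periodic. We write $\|\cdot\|$ for the norm of $L^2(\mathbb S)$ and for the corresponding operator norm, and $\|\cdot\|_A$ for the norm of $L^2(A)$.

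Fix $M\ge1$. A real periodic function is \emph{$M$-analytic} if it extends holomorphically to $\{|\operatorname{Im}x|<1/M\}$ with modulus at most $M$. We consider three classes of dynamics.
\begin{enumerate}[(A)]
\item \textbf{Analytic jump-diffusions.} The generator is
\[
\cL f=b\cdot\nabla f+\Do:\nabla^2f+\int\big[f(x+z)-f(x)-1_{|z|\le1}\,z\cdot\nabla f(x)\big]k(x,z)\,\nu(dz).
\]
The functions $b$, $\Do$ and $k(\cdot,z)\ge0$ are $M$-analytic, $\Do\ge M^{-1}I$, and $\nu$ is any measure with $\int\min(1,|z|^{2-1/M})\,\nu(dz)\le M$.
\item \textbf{Analytic pure-jump equations.} For some $\alpha\in(1/2,1)$,
\[
\cL f=b\cdot\nabla f-\Df(-\Delta)^\alpha f+\int[f(x+z)-f(x)]\,k(x,z)\,\nu(dz).
\]
The functions $b$, $\Df\ge M^{-1}$ and $k(\cdot,z)\ge0$ are $M$-analytic, and $\nu(\R^d)\le M$.
\item \textbf{Time-changed Lipschitz diffusions.} Here $X_t=Z_{S_t}$. The diffusion $Z$ has generator $\cA=\nabla\cdot(a\nabla)+b\cdot\nabla$, where $a\ge M^{-1}I$ is symmetric and $\|a\|_{W^{1,\infty}},\|b\|_{W^{1,\infty}}\le M$. The clock $S$ is any independent subordinator with drift at least $1/M$.
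\end{enumerate}
Class (A) requires only measurability in the jump variable $z$. It contains \eqref{eq:sde} for every $\alpha\in(0,1)$ when $\Do>0$ and $b,\Do,\Df$ are trigonometric polynomials, the representation used in \cite{YTZ}. It also allows an analytic exponent $\alpha(x)\in(0,1)$. Class (C) contains ordinary diffusions, with $S_t=t$, and the heavy-tailed generators $\cA-c(-\cA)^\alpha$. We put
\[
\kappa=1\ \text{ in classes (A) and (C)},\qquad \kappa=\alpha\ \text{ in class (B)}.
\]

Fix a time step $\Delta t>0$. Let $P$ be the transition operator over one step and $p(x,y)$ its density. The data are pairs $(x_{\rm current},x_{\rm next})$. We assume that, for some $R>0$, their law restricted to the band
\[
\Omega_R=\{(x,y):\operatorname{dist}(x,y)<R\}
\]
has density
\begin{equation}\label{eq:K}
K(x,y)=\rho(x)\,p(x,y),\qquad M^{-1}\le\rho\le M .
\end{equation}
On $\R^d$, each pair is first shifted so that $x$ lies in the unit cell, and $\rho$ is extended periodically.

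Nothing is assumed about the data outside $\Omega_R$, where pairs may be deleted or thinned in any way. The measurable function $\rho$ is unknown. It combines the density of starting points, any state-dependent probability of retention, and the unknown fraction of data that survives. We use \eqref{eq:K} to define $K$ on all of $\mathbb S\times\mathbb S$, and identify it with the operator $\rho P$. Since $\rho(x)=\int K(x,y)\,dy$, completing $K$ recovers both $\rho$ and $P$.

\section{Methods}\label{sec:methods}

The method has two stages. The first completes the kernel, and the second computes the value function from it.

\subsection{The Tail Completion Technique}

For an operator $G$ and $\eps>0$, set $G^\dagger_\eps=(G^*G+\eps^2)^{-1}G^*$. Divide $\T^d$ into congruent cubes $Q_i$ of diameter less than $R/2$. Call two cubes adjacent if their closures meet, so that each cube is adjacent to itself. The block $K_{ij}=1_{Q_i}K1_{Q_j}$ of an adjacent pair involves only retained transitions. Algorithm \ref{alg} computes the other blocks.

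\begin{algorithm}[ht]
\caption{Tail Completion}\label{alg}
\begin{algorithmic}[1]
\Require Estimates $\wh K_{ij}$ for adjacent cubes, and an accuracy $\eps$
\For{each non-adjacent pair $(i,j)$, in order of increasing graph distance}
\State Choose a shortest path $i,i',\dots,j',j$ of adjacent cubes (possibly $i'=j'$)
\State $\wh K_{ij}\gets \wh K_{ij'}\,(\wh K_{i'j'})^\dagger_\eps\,\wh K_{i'j}$
\EndFor
\State \Return the operator $\wh K$ with blocks $\wh K_{ij}$
\end{algorithmic}
\end{algorithm}

The following theorem is our main result. It is proved in Appendix \ref{app:main}.

\begin{theorem}[Tail Completion]\label{thm:main}
Let $d\ge1$, $\Delta t>0$ and $R>0$ be arbitrary. Let $K=\rho P$ satisfy \eqref{eq:K}, with dynamics in class \textup{(A)}, \textup{(B)} or \textup{(C)}.
\begin{enumerate}[\rm(i)]
\item Let $\mathbb S=\R^d$ or $\T^d$. If another such kernel $\rho'P'$, from any of the three classes, equals $K$ almost everywhere on $\Omega_R$, then $\rho'=\rho$ almost everywhere and $P'=P$.
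\item Let $\mathbb S=\T^d$. If $\|\wh K_{ij}-K_{ij}\|\le\eps\le1/2$ for all adjacent cubes, then the output of Algorithm \ref{alg} satisfies
\[
\|\wh K-K\|\le\eps\,\exp\Big(C\big(\log(1/\eps)\big)^{2/(1+2\kappa)}\Big).
\]
The constant $C$ depends only on $d$, $M$, $\kappa$, $\Delta t$ and the partition.
\end{enumerate}
\end{theorem}

The exponent $2/(1+2\kappa)$ is less than one, and it equals $2/3$ when Brownian noise is present. Hence the bound in (ii) is $\eps^{1-o(1)}$, however thin the band is.

In classes (A) and (B), part (i) could also be obtained by analytic continuation, and the main content is (ii). In class (C) the density need not be analytic. Moreover, two candidate densities solve different equations, so the usual unique continuation theorems do not apply to their difference.

\subsection{Policy Evaluation}

Let $\mathbb S=\T^d$, and let $(x_l,y_l)_{l\le n}$ be independent pairs from the data law. Fix an integer $m\ge1$ and divide each cube into $N^d$ congruent cells, where $N=\lceil n^{1/(2m+d)}\rceil$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $m$, and let $\Pi(x,x')$ be its kernel. We run Algorithm \ref{alg} with $\eps=n^{-m/(2m+d)}\log n$ on the adjacent blocks of
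\begin{equation}\label{eq:proj}
\frac1n\sum_{l=1}^n\Pi(x,x_l)\,\Pi(y,y_l).
\end{equation}
We then set $\wh\rho=\max(\wh K1,M^{-1})$ and $\wh P=\wh\rho^{\,-1}\wh K$.

To integrate in time, fix an integer $q\ge1$. Choose weights with $\int_0^q\varphi=\sum_{k=0}^{q-1}w_k\varphi(k)$ for all polynomials $\varphi$ of degree less than $q$, and extend them $q$-periodically. Define
\[
V_q=\Delta t\sum_{k\ge0}w_ke^{-\beta k\Delta t}P^kr,\qquad
\wh V_q=\Delta t\sum_{k\ge0}w_ke^{-\beta k\Delta t}\,\wh u_k ,
\]
where $\wh u_0=r$ and $\wh u_{k+1}$ is $\wh P\wh u_k$ clipped to $[-\|r\|_\infty,\|r\|_\infty]$. Thus $V_1$ is the value of the sampled chain. Larger $q$ gives higher-order approximations of $V$, in the spirit of \cite{MZ}.

\begin{theorem}[Policy Evaluation Error]\label{thm:stat}
In the setting of Theorem \ref{thm:main} on $\T^d$, assume that $K$ and $K^*$ are bounded from $L^2$ to $H^m$. There is a constant $C$, independent of $n$, such that the following holds with
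\[
e_n=n^{-m/(2m+d)}\exp\big(C(\log n)^{2/(1+2\kappa)}\big).
\]
For all large $n$, with probability at least $1-1/n$, simultaneously for all bounded $r$,
\[
\|\wh\rho-\rho\|\le e_n,\qquad\|\wh Pr-Pr\|\le e_n\|r\|_\infty,\qquad\|\wh V_q-V_q\|\le e_n\|r\|_\infty .
\]
If $r$ lies in the domain of $\cL^q$ in $C(\T^d)$, where $\cL$ is the generator of $X$, then also
\[
\|V_q-V\|_\infty\le C_q\,\beta^{-1}(\Delta t)^q\,\|(\beta-\cL)^qr\|_\infty ,
\]
with $C_q$ depending only on $q$.
\end{theorem}

The exponent $m/(2m+d)$ is the usual one for the estimator \eqref{eq:proj} on uncensored data. If $\rho$ is smooth, the hypothesis holds with $m=2$ in class (C). It then holds with every $m$ in classes (A) and (B), where the rate is therefore arbitrarily close to $n^{-1/2}$, although the jump kernel is nonparametric.

Some gap between knowing $P$ and knowing $V$ is unavoidable on the torus, even without censoring. For example, with constant coefficients the drifts $b$ and $b+2\pi e_1/\Delta t$ give the same $P$. For the model of \cite{YTZ} the gap disappears once the step is small.

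\begin{corollary}\label{cor}
Consider \eqref{eq:sde} on $\T^d$ with known $\alpha\in(0,1)$. Assume that $\Theta=(b,\Do,\Df)$ is $M$-analytic, that $\Do\ge M^{-1}I$ and $\Df\ge M^{-1}$, and that $\rho$ is smooth. There is $h_0=h_0(d,M,\alpha)>0$ with the following property. For every fixed $\Delta t\le h_0$, $R>0$ and $\eta>0$, there is an estimator $\wh\Theta$ based on $n$ independent censored pairs such that, for large $n$ and with probability at least $1-1/n$,
\[
\|\wh\Theta-\Theta\|_\infty\le n^{-1/2+\eta},\qquad\|\wh V-V\|_\infty\le n^{-1/2+\eta}\,\|V\|_{C^2}.
\]
Here $\wh V$ is the value function of $\wh\Theta$, and $r$ is any reward for which $V\in C^2$.
\end{corollary}

H\"older continuous rewards qualify \cite[Appendix C]{YTZ}. Theorem \ref{thm:stat} and Corollary \ref{cor} are proved in Appendix \ref{app:stat}.

\section{Limits of Tail Recovery}\label{sec:limits}

\subsection{The Threshold for the Noise}

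Each of our classes has either a Brownian part or stable noise with $\alpha>1/2$. For constant coefficients we can say exactly how much noise is needed.

\begin{theorem}[Unbounded Variation Threshold]\label{thm:bv}
Let $Y$ be a L\'evy process on $\R^d$, let $\mu$ be the law of $Y_{\Delta t}$, and let $\mathcal W$ be a nonempty bounded open set.
\begin{enumerate}[\rm(i)]
\item Suppose that $v\cdot Y$ has paths of unbounded variation for every $v\ne0$. If $\pi_1,\pi_2$ are probability measures and $\mu*\pi_1=c\,\mu*\pi_2$ on $\mathcal W$ for some $c>0$, then $\pi_1=\pi_2$.
\item Otherwise, there are distinct compound Poisson laws $\pi_1,\pi_2$ such that $\mu*\pi_1=\mu*\pi_2$ on $\mathcal W$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:bv}. It assumes no density and no regularity of the L\'evy measure. A $2\alpha$-stable process falls under (i) exactly when $\alpha\ge1/2$. By (ii), Theorem \ref{thm:main}(i) would be false on $\R^d$ if class (B) allowed any $\alpha<1/2$.

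\subsection{The Remaining Assumptions}

\begin{example}[Smooth jump kernels are not enough]\label{ex:smooth}
Let $\mathbb S=\T^d$ and $R<\pi$. Choose smooth real functions $\phi,\psi$ of mean zero and norm one, whose supports are more than $R$ apart. Let $\Pi_0$ be the orthogonal projection onto their span, and put $\mathcal Ef=\langle f,\psi\rangle\phi$. Define
\[
\cL_0f=(I-\Pi_0)\Delta(I-\Pi_0)f+\lambda\Big((2\pi)^{-d}\!\int f-f\Big),\qquad\cL_1=\cL_0+\mathcal E .
\]
For large $\lambda$, both have the form $\Delta f+\int(f(y)-f(x))J(x,y)\,dy$ with $J$ smooth and positive. Since $\cL_0\mathcal E=\mathcal E\cL_0=-\lambda\mathcal E$ and $\mathcal E^2=0$, we have
\[
e^{t\cL_1}=e^{t\cL_0}+te^{-\lambda t}\mathcal E .
\]
The two transition densities thus agree on $\Omega_R$ at all times. For $r=\psi$, the value functions differ by $\phi/(\beta+\lambda)^2$. So analyticity in class (A) cannot be replaced by $C^\infty$ regularity.
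\end{example}

\begin{example}[No uniform polynomial rate on $\R^d$]
On $\R$, compare standard Brownian motion with the same process plus jumps of size $z$ at rate $z^{-2\alpha}$, where $z$ is a large odd multiple of $\pi$. Both lie in class (A) with $M=2$. Start uniformly in the unit cell and delete all pairs outside $\Omega_R$. The two laws of a retained pair are within $Ce^{-cz^2}$ in total variation. If $z$ is about a large multiple of $\sqrt{\log n}$, no test based on $n$ retained pairs can distinguish them. For $r(x)=\cos x$, the value functions are
\[
\frac{\cos x}{\beta+1/2}\qquad\text{and}\qquad\frac{\cos x}{\beta+1/2+2z^{-2\alpha}} .
\]
The worst-case error over class (A) is therefore at least of order $(\log n)^{-\alpha}$. This explains why the quantitative results are stated on the torus.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For the three classes considered here, censored transitions determine their own missing tails. On the torus the tails can be restored by linear algebra, at a cost below any power of the error. For constant coefficients, unbounded variation of the noise is exactly what makes identification possible.

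Several questions remain. We do not settle identifiability for \eqref{eq:sde} with coefficients that are smooth but not analytic, and Example \ref{ex:smooth} shows that a proof would have to use the form of the jump kernel. Our constants grow rapidly as the band narrows, so the guarantees are asymptotic, and we have not tested the algorithm numerically. Rates for dependent pairs from a single trajectory are also left open.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first reduce one completion step to two observation inequalities. The three lemmas that follow establish these inequalities. Write $K_{AB}=1_AK1_B$.

\begin{lemma}\label{lem:step}
Let $K$ be a bounded operator on $L^2(\mathbb S)$, let $\Lambda\ge1$, and let $0<\eps\le\delta$. Suppose that, for all $g$,
\begin{equation}\label{eq:obs}
\|Kg\|_{A'}\le\Lambda\|Kg\|_A+\eps\|g\|,\qquad\|K^*g\|_{B'}\le\Lambda\|K^*g\|_B+\eps\|g\| .
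\end{equation}
If $G,G_1,G_2$ are within $\delta$ of $K_{AB},K_{A'B},K_{AB'}$ respectively, then
\[
\|G_1G^\dagger_\eps G_2-K_{A'B'}\|\le14\,\Lambda^2\delta^2/\eps .
\]
\end{lemma}

\begin{proof}
Take unit vectors $f\in L^2(A')$ and $g\in L^2(B')$. By \eqref{eq:obs}, the functional $(1_AKu,u)\mapsto\langle Ku,f\rangle$ has norm at most one for the norm $\Lambda\|\cdot\|_A+\|\eps\,\cdot\|$ on pairs. The Hahn--Banach theorem gives $\phi\in L^2(A)$ with
\[
\|\phi\|\le\Lambda,\qquad\|K^*(f-\phi)\|\le\eps .
\]
In the same way there is $h\in L^2(B)$ with $\|h\|\le\Lambda$ and $\|K(g-h)\|\le\eps$. It follows that
\[
G_1^*f=G^*\phi+e_1,\qquad G_2g=Gh+e_2,\qquad\|e_1\|,\|e_2\|\le3\Lambda\delta,
\]
and that $|\langle Kg,f\rangle-\langle Gh,\phi\rangle|\le\eps+\Lambda\eps+\Lambda^2\delta\le3\Lambda^2\delta$.

Put $H=G^\dagger_\eps$. The spectral theorem gives $\|H\|\le1/(2\eps)$, $\|GH\|\le1$, $\|HG\|\le1$ and $\|GHG-G\|\le\eps/2$. Now
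\[
\langle G_1HG_2g,f\rangle=\langle GHGh,\phi\rangle+\langle HGh,e_1\rangle+\langle GHe_2,\phi\rangle+\langle He_2,e_1\rangle .
\]
This differs from $\langle Gh,\phi\rangle$ by at most $\Lambda^2(\eps/2+6\delta+9\delta^2/(2\eps))$. Adding the two errors proves the lemma.
\end{proof}

With exact data we may take $\delta=\eps$. Formula \eqref{eq:formula} therefore holds whenever \eqref{eq:obs} is available with $\Lambda=o(\eps^{-1/2})$.

Let $\mathcal G=\cL$ in classes (A) and (B), and let $\mathcal G=\cA$ in class (C). Let $U_t$ denote either $e^{t\mathcal G}$ or its adjoint. The next lemma represents $U_tg$ as Cauchy data of a local elliptic equation. For diffusions this device is classical \cite{Lin}. For the nonlocal classes we use growing exponential weights, as in \cite{FT}. The constants in Lemmas \ref{lem:ext} and \ref{lem:prop} depend only on $d$, $M$ and $\kappa$, unless indicated otherwise.

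\begin{lemma}\label{lem:ext}
There are $c_0,s_0\in(0,1)$ such that the following holds for $0<t\le1$.
\begin{enumerate}[\rm(a)]
\item The map $z\mapsto U_z$ is holomorphic and bounded by $C$ on the disc $|z-t|<c_0t$.
\item For real $g\in L^2$, there is a solution $F(s,x)$ on $(-s_0,s_0)\times\mathbb S$ of
\begin{equation}\label{eq:ell}
\partial_s^2F+\nabla\cdot(a'\nabla F)+b'\cdot\nabla F+c'F=0,\qquad F(0,\cdot)=0,
\end{equation}
with $\partial_sF(0,\cdot)=U_tg$ and $\|F\|_{L^2}\le\exp(Ct^{-1/(2\kappa-1)})\|g\|$. The coefficients depend only on $x$, the matrix $a'\ge M^{-1}I$ is symmetric, and $\|a'\|_{W^{1,\infty}}$, $\|b'\|_{W^{1,\infty}}$, $\|c'\|_\infty\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Class (C).} The form of $\cA$ is bounded on $H^1$ and satisfies G\aa rding's inequality, which gives (a). Let $\cA'$ be the generator of $U_t$. It is either $\cA$ or $\cA^*=\nabla\cdot(a\nabla)-b\cdot\nabla-\operatorname{div}b$. Cauchy's estimate gives $\|(\cA')^kU_t\|\le Ck!\,(c_0t)^{-k}$. Hence
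\[
F(s)=\sum_{k\ge0}\frac{s^{2k+1}}{(2k+1)!}(-\cA')^kU_tg
\]
converges in the domain of $\cA'$ and solves $\partial_s^2F+\cA'F=0$. It satisfies $\|F(s)\|\le e^{C/t}\|g\|$ for $|s|\le1$, which proves (b).

\emph{Classes (A) and (B).} Let $\cL_y$ be $\cL$ with its coefficients evaluated at $x+iy$. We claim that, for a small $y_0>0$ and all $|y|\le y_0$,
\begin{equation}\label{eq:garding}
|\langle\cL_yv,w\rangle|\le C\|v\|_{H^\kappa}\|w\|_{H^\kappa},\qquad
\operatorname{Re}\langle\cL_yv,v\rangle\le-c\|v\|^2_{H^\kappa}+C\|v\|^2 .
\end{equation}
By Cauchy's estimate, the shifted coefficients are uniformly Lipschitz and lie within $C|y|$ of the real ones.

In class (A), integration by parts gives \eqref{eq:garding} for the differential part. For the jump part we use
\[
\|v(\cdot+z)-v-z\cdot\nabla v\|_{H^{-1}}\le|z|^2\|v\|_{H^1}.
\]
Jumps with $|z|\le\delta$ thus contribute at most $C\delta^{1/M}\|v\|_{H^1}\|w\|_{H^1}$. The other jumps contribute at most $C_\delta\|v\|_{H^1}\|w\|$. Both terms are absorbed when $\delta$ is small.

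In class (B), put $\Gamma=(-\Delta)^{\alpha/2}$. Its commutator with a bounded Lipschitz function has a kernel bounded by $C\min(1,|z|)|z|^{-d-\alpha}$, so the commutator is bounded on $L^2$. Therefore
\[
\langle\Df(\cdot+iy)\Gamma^2v,w\rangle=\langle\Df(\cdot+iy)\Gamma v,\Gamma w\rangle+O(\|\Gamma v\|\|w\|).
\]
The remaining terms are $O(\|v\|_{H^{1/2}}\|w\|_{H^{1/2}})$, and they are absorbed because $\alpha>1/2$. This proves \eqref{eq:garding}, and the case $y=0$ gives (a).

Let $T_y$ be the Fourier multiplier $e^{-y\cdot\xi}$, so that $T_yv=v(\cdot+iy)$. On band-limited functions, $T_y\cL=\cL_yT_y$. Let $\chi_N$ be the frequency cutoff to $|\xi|\le N$, and consider the Galerkin approximation $u_N(\tau)=\exp(\tau\chi_N\cL\chi_N)\chi_Ng$. For $0\le\tau\le t$, the function $v(\tau)=T_{\tau y/t}u_N(\tau)$ solves
\[
v'=\chi_N\cL_{\tau y/t}v+it^{-1}y\cdot\nabla v .
\]
By \eqref{eq:garding} and Plancherel's theorem,
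\[
\tfrac12\tfrac{d}{d\tau}\|v\|^2\le\sup_\xi\big(C+y_0|\xi|/t-c|\xi|^{2\kappa}\big)\|v\|^2\le Ct^{-2\kappa/(2\kappa-1)}\|v\|^2 .
\]
Integrate over $[0,t]$ and let $N\to\infty$. Together with the same computation for a constant shift $y$, this gives
\begin{equation}\label{eq:gevrey}
\|T_yU_tg\|\le\exp(Ct^{-1/(2\kappa-1)})\|g\|,\qquad\|T_yU_tg\|\le C\|T_yg\| .
\end{equation}
The adjoint semigroup is treated identically, with $(\cL_{-y})^*$ in place of $\cL_y$.

Taking $y=\pm y_0e_j$ shows that the first bound also holds for the multiplier $e^{s_0|\xi|}$, where $s_0=y_0/\sqrt d$. Let $F(s)$ be the multiplier $\sinh(s|\xi|)/|\xi|$ applied to $U_tg$. Then $F$ is harmonic and satisfies (b).
\end{proof}

In classes (A) and (B), \eqref{eq:gevrey} shows that $e^{t\cL}g$ has bounded derivatives of all orders when $g$ is band-limited. It\^o's formula then identifies $e^{t\cL}$ with the transition semigroup. The same estimate, for both $e^{t\cL}$ and its adjoint, shows that $p$ exists and is bounded, and that $P$ and $P^*$ map $L^2$ into every $H^m$.

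In class (C), the two-sided Gaussian bounds of \cite{Aronson} show that $p$ is bounded. They also show that $\cA$ has a periodic invariant density lying between two positive constants, so $\sup_{t\ge0}\|e^{t\cA}\|\le C$.

Put $t_0=\min(1,\Delta t/M)$. In all three classes we obtain
\begin{equation}\label{eq:factor}
P=e^{t_0\mathcal G}\mathcal N=\mathcal Ne^{t_0\mathcal G},\qquad\|\mathcal N\|\le C,
\end{equation}
where $C$ may depend on $\Delta t$. Here $\mathcal N=e^{(\Delta t-t_0)\cL}$ in classes (A) and (B), and $\mathcal N=\E\,e^{(S_{\Delta t}-t_0)\cA}$ in class (C).

Write $B(x,\varrho)$ for a ball in $\R^d$, and $\BB(x,\varrho)$ for the ball in $\R^{1+d}$ centered at $(0,x)$.

\begin{lemma}\label{lem:prop}
Let $F$ solve \eqref{eq:ell}, and put $f=\partial_sF(0,\cdot)$. For $0<\varrho\le s_0/10$ and $|x-x'|\le\varrho$,
\begin{align}
\|f\|_{B(x,\varrho)}&\le C_\varrho\|F\|_{\BB(x,2\varrho)},\label{eq:trace}\\
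\|F\|_{\BB(x,2\varrho)}&\le C_\varrho\|f\|_{B(x',\varrho)}^\theta\|F\|_{\BB(x,8\varrho)}^{1-\theta},\label{eq:three}
\end{align}
where $\theta\in(0,1)$ does not depend on $\varrho$.
\end{lemma}

\begin{proof}
The interior $H^2$ estimate and the trace theorem give \eqref{eq:trace}.

For \eqref{eq:three} we use two results of \cite[Theorems 1.7 and 1.10]{ARRV}. They concern solutions of $\operatorname{div}(\mathbf A\nabla u)+cu=0$, where $\mathbf A$ is symmetric, uniformly elliptic and Lipschitz, and $c$ is bounded.
\begin{itemize}
\item Suppose that $u$ has $L^2$ norm at most $E$ on a unit half-ball, and that its Cauchy data on the flat face have norm at most $\eta$ in $H^{1/2}\times H^{-1/2}$. Then its $L^2$ norm on a certain fixed ball inside the half-ball is at most $C\eta^{\theta_1}(E+\eta)^{1-\theta_1}$.
\item For concentric balls $B_1\Subset B_2\Subset B_3$, one has $\|u\|_{B_2}\le C\|u\|_{B_1}^{\theta_2}\|u\|_{B_3}^{1-\theta_2}$.
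\end{itemize}
The constants and the exponents $\theta_1,\theta_2\in(0,1)$ depend only on the geometry and on the bounds for the coefficients.

Rescale so that $\varrho=1$, which does not worsen these bounds. We remove the drift by the standard device of adding a variable $\zeta\in(-10,10)$ on which $F$ does not depend. In the variables $(s,x,\zeta)$, put
\[
\mathbf A=\begin{pmatrix}1&0&0\\0&a'&\zeta b'\\0&\zeta b'^T&C_1\end{pmatrix}.
\]
This matrix is Lipschitz, and it is uniformly elliptic for a large constant $C_1$. Equation \eqref{eq:ell} becomes $\operatorname{div}(\mathbf A\nabla F)+c'F=0$.

Apply the first result to the half $\{s>0\}$ of the unit ball about $(0,x',0)$, with $\eta=C\|f\|_{B(x',1)}$. By \eqref{eq:trace}, $\eta\le C\|F\|_{\BB(x,8)}$. We obtain a bound on a ball whose center is within distance $2$ of $(0,x,0)$. Now apply the second result to that ball and the concentric balls of radii $5$ and $6$. The ball of radius $5$ contains $\BB(x,2)\times(-1,1)$, and the ball of radius $6$ lies in $\BB(x,8)\times(-8,8)$. This gives \eqref{eq:three} with $\theta=\theta_1\theta_2$.
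\end{proof}

The exponent $\theta$ may be very small, while Lemma \ref{lem:step} needs an exponent above $1/2$. The next lemma raises it in two different ways.

\begin{lemma}\label{lem:obs}
Let $H\in\{K,K^*\}$ and $0<\eps\le1/2$.
\begin{enumerate}[\rm(a)]
\item On $\T^d$, for every cube $Q_i$,
\[
\|Hg\|\le\exp\big(C(\log(1/\eps))^{2/(1+2\kappa)}\big)\|Hg\|_{Q_i}+\eps\|g\| .
\]
\item On $\R^d$, for every $r_0>0$ there are $\varrho\in(0,r_0]$ and $C$, independent of $\eps$, such that for all $x_0$,
\[
\|Hg\|_{B(x_0,r_0+\varrho)}\le C\eps^{-1/3}\|Hg\|_{B(x_0,r_0)}+\eps\|g\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:factor}, $K=\rho\,e^{t_0\mathcal G}\mathcal N$ and $K^*=(e^{t_0\mathcal G})^*\mathcal N^*\rho$. Since $M^{-1}\le\rho\le M$, it suffices to treat $H=U_{t_0}$, after dividing $\eps$ by a constant. Put $f=U_{t_0}g$.

(a) Let $F$ be any solution of \eqref{eq:ell} with $\partial_sF(0,\cdot)=f$. Apply Lemma \ref{lem:prop} along chains of balls that start in $Q_i$ and cover $\T^d$. This gives a fixed $\theta'\in(0,1)$ such that
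\begin{equation}\label{eq:chain}
\|f\|\le C\|f\|_{Q_i}^{\theta'}\,\|F\|_{L^2}^{1-\theta'} .
\end{equation}
We may assume $\|f\|>\eps\|g\|$, since otherwise there is nothing to prove. We will show that $\|F\|_{L^2}$ is then not much larger than $\|f\|$.

We use the logarithmic convexity argument of \cite{KP}. By Lemma \ref{lem:ext}(a), $\log\|U_zg\|$ is subharmonic on the disc $|z-t_0|<c_0t_0$. We have $\|U_zg\|\le C\|f\|/\eps$ on the disc, and $\|U_zg\|\le C\|f\|$ on the radius $[t_0,t_0+c_0t_0)$. In the disc slit along this radius, the harmonic measure of the circle seen from $t_0-t$ is $\frac4\pi\arctan\sqrt{t/(c_0t_0)}$. Hence
\[
\|U_{t_0-t}g\|\le C\eps^{-C\sqrt t}\|f\|,\qquad0<t<c_0t_0 .
\]
Apply Lemma \ref{lem:ext}(b) to $f=U_t(U_{t_0-t}g)$. With $\ell=\log(1/\eps)$, we get
\[
\|F\|_{L^2}\le\exp\big(Ct^{-1/(2\kappa-1)}+C\ell\sqrt t\,\big)\|f\| .
\]
Choose $t=c\,\ell^{-2(2\kappa-1)/(2\kappa+1)}$ with $c$ small. Both terms in the exponent are then at most $C\ell^{2/(1+2\kappa)}$. Substituting in \eqref{eq:chain} and dividing by $\|f\|^{1-\theta'}$ proves (a).

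(b) Take $F$ from Lemma \ref{lem:ext}(b) with $t=t_0$, so that $\|F\|_{L^2}\le C\|g\|$. Put $B=B(x_0,r_0)$ and fix $x\in\partial B$. Define
\[
\varrho_j=4^{-j}\min(r_0,s_0/10),\qquad E_j=\|F\|_{\BB(x,8\varrho_j)} .
\]
For each $j$ there is a ball $B(x',\varrho_j)\subset B$ with $|x-x'|=\varrho_j$. Thus \eqref{eq:three} gives $E_{j+1}\le C_j\|f\|_B^\theta E_j^{1-\theta}$, with the same $\theta$ at every scale.

Choose $j$ with $(1-\theta)^j\le1/4$. Since $\|f\|_B\le C\|g\|$, iteration gives $E_j\le C\|f\|_B^{3/4}\|g\|^{1/4}$. By \eqref{eq:trace}, the same bound holds for $\|f\|_{B(x,4\varrho_j)}$. Finitely many such balls cover the $\varrho_j$-neighborhood of $\partial B$, so
\[
\|f\|_{B(x_0,r_0+\varrho_j)}\le C\|f\|_B^{3/4}\|g\|^{1/4}.
\]
Young's inequality now gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with (ii). By Lemma \ref{lem:obs}(a), condition \eqref{eq:obs} holds for any four cubes, with $\Lambda=\exp(C(\log(1/\eps))^{2/(1+2\kappa)})$. A block at graph distance $l\ge2$ is computed from blocks at distances $l-1$, $l-2$ and $l-1$. By Lemma \ref{lem:step}, all blocks at distance at most $l$ have error at most $\delta_l$, where
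\[
\delta_1=\eps,\qquad\delta_l/\eps=14\Lambda^2(\delta_{l-1}/\eps)^2 .
\]
The number of cubes is fixed. Hence $\|\wh K-K\|\le C\Lambda^C\eps$, which is (ii).

On $\T^d$, part (i) follows by running the algorithm on the common adjacent blocks of the two kernels and letting $\eps\to0$.

On $\R^d$, put $r_0=R/4$ and choose $\varrho$ so that Lemma \ref{lem:obs}(b) holds for both kernels. Suppose that they agree on $\Omega_w$ for some $w\ge R$. For $|x_0-x_1|\le w-2r_0-\varrho$, take
\[
A=B(x_0,r_0),\quad A'=B(x_0,r_0+\varrho),\quad B=B(x_1,r_0),\quad B'=B(x_1,r_0+\varrho).
\]
Then $A'\times B$ and $A\times B'$ lie in $\Omega_w$. Lemma \ref{lem:step} with $\delta=\eps$ and $\Lambda=C\eps^{-1/3}$ shows that both kernels satisfy \eqref{eq:formula}. They therefore agree on $A'\times B'$. Countably many such products cover $\Omega_{w+\varrho}$. Since $\varrho$ does not depend on $w$, induction shows that the kernels agree almost everywhere. Integrating in $y$ gives $\rho=\rho'$, and then $P=P'$.
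\end{proof}

\section{Proofs of Theorem \ref{thm:stat} and Corollary \ref{cor}}\label{app:stat}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
The projection $\Pi$ commutes with each $1_{Q_i}$. An adjacent block of \eqref{eq:proj} therefore has expectation $(\Pi K\Pi)_{ij}$. Piecewise polynomial approximation gives
\[
\|K-\Pi K\Pi\|\le\|(I-\Pi)K\|+\|(I-\Pi)K^*\|\le CN^{-m}.
\]
Each block is an average of independent rank-one matrices $\xi_l$ of dimension $O(N^d)$. Since $\|\Pi(\cdot,x)\|^2\le CN^d$ and the kernel $K$ is bounded, the norms of $\xi_l$, $\E\xi_l\xi_l^*$ and $\E\xi_l^*\xi_l$ are at most $CN^d$. By the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}, with probability at least $1-1/n$ every adjacent block is within
\[
C\big(\sqrt{N^d\log n/n}+N^d\log n/n\big)
\]
of its expectation. For large $n$ the input error is thus at most $\eps$. Theorem \ref{thm:main}(ii) then bounds $\delta:=\|\wh K-K\|$ by a quantity of the form $e_n$.

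Since $K1=\rho\ge M^{-1}$, we have $\|\wh\rho-\rho\|\le C\delta$. The identity
\[
\wh Pg-Pg=\wh\rho^{\,-1}\big[(\wh K-K)g+(\rho-\wh\rho)Pg\big]
\]
gives $\|\wh Pg-Pg\|\le C\delta\|g\|_\infty$. Clipping does not increase the distance to $P^{k+1}r$, so pointwise
\[
|\wh u_{k+1}-P^{k+1}r|\le P|\wh u_k-P^kr|+|(\wh P-P)\wh u_k| .
\]
Because $p$ is bounded and $P$ is Markov, $\sup_k\|P^k\|\le C$. Hence $\|\wh u_k-P^kr\|\le Ck\delta\|r\|_\infty$. Summing over $k$ and enlarging the constant in $e_n$ proves the first assertion.

For the second, apply the quadrature rule to $G(t)=e^{-\beta t}e^{t\cL}r(x)$ on consecutive intervals of length $q\Delta t$. By Taylor's formula, the total error is at most $C_q(\Delta t)^q\int_0^\infty|G^{(q)}|\,dt$. Finally, $|G^{(q)}(t)|\le e^{-\beta t}\|(\beta-\cL)^qr\|_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Write $h=\Delta t$. Let $\Theta_1,\Theta_2$ satisfy the hypotheses, with generators $\cL_1,\cL_2$. Put $D=\cL_1-\cL_2$ and $\delta=\|\Theta_1-\Theta_2\|$. Let $\mathcal F$ consist of the functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$ with $k\in\mathbb Z^d$ and $|k|\le2$. Since $\alpha<1$, the values of $ib\cdot k-k\cdot\Do k-\Df|k|^{2\alpha}$ at these $k$ determine $(b,\Do,\Df)$ linearly. Therefore
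\begin{equation}\label{eq:symbol}
\delta\le C\sum_{f\in\mathcal F}\|Df\| .
\end{equation}

Fix $f\in\mathcal F$ and put $\phi(s)=De^{s\cL_2}f$. By the second bound in \eqref{eq:gevrey}, $e^{s\cL_2}\cL_2f$ is bounded in $C^2$ for $0\le s\le1$. Hence $\|\phi'(s)\|\le C\delta$. Duhamel's formula gives
\[
u_f:=(e^{h\cL_1}-e^{h\cL_2})f=\int_0^he^{(h-s)\cL_1}\phi(s)\,ds .
\]
Integrating by parts in $\cL_1u_f$, we obtain in $L^2$
\[
(h^{-1}-\cL_1)u_f=\mathcal T\,Df+O(h\delta),\qquad\mathcal T=\frac1h\int_0^he^{s\cL_1}ds+I-e^{h\cL_1}.
\]

Let $\cA_0=\nabla\cdot(a\nabla)$, where $a$ is the diffusion matrix of $\cL_1$. The difference $\cL_1-\cA_0$ has order $2\gamma$, where $\gamma=\max(\alpha,1/2)<1$. Thus $\|(\cL_1-\cA_0)e^{s\cA_0}\|\le Cs^{-\gamma}$, and so $\|e^{s\cL_1}-e^{s\cA_0}\|\le Cs^{1-\gamma}$. It follows that $\mathcal T$ is within $Ch^{1-\gamma}$ of the self-adjoint operator $\omega(-h\cA_0)$, where
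\[
\omega(u)=(1-e^{-u})(1+u)/u\ge1 .
\]
For small $h$ we therefore have $\|\mathcal T^{-1}\|\le2$. None of these constants depends on $h$. For $h\le h_0$, the term $O(h\delta)$ can be absorbed in \eqref{eq:symbol}, which leaves
\[
\delta\le C_h\sum_{f\in\mathcal F}\|u_f\|_{H^2}.
\]
The functions $u_f$ and $\Theta_1-\Theta_2$ are uniformly bounded in every Sobolev norm. By interpolation, for every $\eta'\in(0,1)$,
\[
\|\Theta_1-\Theta_2\|_\infty\le C_{h,\eta'}\Big(\sum_{f\in\mathcal F}\|u_f\|\Big)^{1-\eta'} .
\]

Choose $\wh\Theta$ in the class, with generator $\wh\cL$, to minimize $\sum_{f\in\mathcal F}\|e^{h\wh\cL}f-\wh Pf\|$ up to $1/n$. Theorem \ref{thm:stat} gives $\|\wh\Theta-\Theta\|_\infty\le Ce_n^{1-\eta'}$. Moreover, $(\beta-\wh\cL)(\wh V-V)=(\wh\cL-\cL)V$, so
\[
\|\wh V-V\|_\infty\le C\beta^{-1}\|\wh\Theta-\Theta\|_\infty\|V\|_{C^2}.
\]
Taking $m$ large and $\eta'$ small completes the proof.
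\end{proof}

\section{Proof of Theorem \ref{thm:bv}}\label{app:bv}

The idea for (i) is that jumps of size $a$ and intensity $\lambda$ allow extrapolation over a distance of order $\lambda a$. Unbounded variation makes the sum of these distances infinite. The following lemma performs one such step.

\begin{lemma}\label{lem:poisson}
Let $T$ be a contraction on a Banach space, and let $f=e^{\lambda(T-I)}g$ with $\|g\|\le1$. Let $m\ge1$ be an integer with $\lambda\ge e^{26}m$. If $J=\{0,\dots,m-1\}$ or $J=\{3m,\dots,4m-1\}$, there are numbers $c_j$ such that
\[
\sum_{j\in J}|c_j|\le e^{4m},\qquad\Big\|T^{2m}f-\sum_{j\in J}c_jT^jf\Big\|\le e^{-5m}.
\]
\end{lemma}

\begin{proof}
The Poisson weights $p_j(\lambda)=e^{-\lambda}\lambda^j/j!$ satisfy
\[
\sum_jp_j(\lambda+s)\,p_j(\lambda+s')/p_j(\lambda)=e^{ss'/\lambda}.
\]
Differentiation gives the classical Charlier identity $\sum_j(\partial_\lambda^mp_j)^2/p_j=m!/\lambda^m$. By the Cauchy--Schwarz inequality,
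\[
\|(I-T)^mf\|\le\sum_j|\partial^m_\lambda p_j|\le(m/\lambda)^{m/2}\le e^{-13m}.
\]

Let $c_j$ be the values at $2m$ of the Lagrange basis polynomials for the nodes $J$. Then $\sum|c_j|\le(4m)^{m-1}/(m-1)!\le e^{4m}$. Interpolation is exact in degree less than $m$, so
\[
\zeta^{2m}-\sum_{j\in J}c_j\zeta^j=(1-\zeta)^mG(\zeta)
\]
for a polynomial $G$ of degree less than $3m$. Expanding $(1-\zeta)^{-m}$ shows that the coefficients of $G$ have absolute sum at most $2e^{4m}\binom{4m}{m}\le e^{8m}$. Substituting $\zeta=T$ proves the lemma.
\end{proof}

We also use the following criterion \cite[Theorem 21.9]{Sato}. If $\mu$ has Gaussian covariance $\Gamma$ and L\'evy measure $\nu$, then $v\cdot Y$ has bounded variation exactly when $\Gamma v=0$ and $\int_{|z|\le1}|v\cdot z|\,\nu(dz)<\infty$.

\begin{proof}[Proof of Theorem \ref{thm:bv}(i)]
Let $g$ be continuous with $|g|\le1$, and put $f(x)=\int g(x+y)\,\mu(dy)$. We show that if $f$ vanishes on a nonempty open set, then $f\equiv0$. Applied to reflected mollifications of $\pi_1-c\pi_2$, this gives $\mu*(\pi_1-c\pi_2)=0$. Since $\wh\mu$ has no zeros, (i) follows.

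\emph{Step 1: a direction.} Let $\mathcal Z\ne\emptyset$ be the interior of the zero set of $f$. Let $E$ be the largest subspace with $\mathcal Z+E=\mathcal Z$, and suppose that $E\ne\R^d$. Write $z^\perp$ for the projection of $z$ onto $E^\perp$.

The function $f$ is analytic along every line with direction in the range of $\Gamma$, so $E$ contains that range. The criterion above then gives $\int_{|z|\le1}|z^\perp|\,\nu(dz)=\infty$. By compactness of the sphere, there is a unit vector $u\in E^\perp$ such that this integral still diverges when $z^\perp/|z^\perp|$ is restricted to any neighborhood of $u$.

Fix a ball $B(x_0,r_0)\subset\mathcal Z$ and a real $t\ne0$. We will prove that $f(x_0+tu)=0$. This implies $\mathcal Z+\R u=\mathcal Z$, contradicting the maximality of $E$.

\emph{Step 2: a sequence of scales.} Choose $\eta\in(0,1)$ with $14\eta(|t|+1)<r_0$. For $i\ge0$, put $a_i=(1+\eta)^{-i}$ and
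\[
A_i=\big\{|z|\le1:\ a_{i+1}<|z^\perp|\le a_i,\ \big|z^\perp/|z^\perp|-u\big|<\eta\big\},\qquad\lambda_i=\nu(A_i).
\]
Then $|z^\perp-a_iu|\le2\eta a_i$ on $A_i$, and $\sum\lambda_ia_i=\infty$. The numbers $\lambda_i'=\min(e^{-26}\lambda_i,\eta/a_i)$ also satisfy $\sum\lambda'_ia_i=\infty$.

Call $k\ge0$ admissible if some $\lambda_i'$ lies in $[2^k,2^{k+1})$, and let $i(k)$ be the least such $i$. Put $m_k=2^k$ and $\ell_k=m_ka_{i(k)}\le\eta$. Since the $a_i$ decrease geometrically, the indices $i$ belonging to $k$ contribute at most $C_\eta\ell_k$ to $\sum\lambda_i'a_i$. The indices with $\lambda_i'<1$ contribute a finite amount. Hence $\sum\ell_k=\infty$.

Let $T_k$ average over translations by $z$, with $z$ drawn from $\nu$ normalized on $A_{i(k)}$. These operators are commuting contractions in the supremum norm. The law $\mu$ has the corresponding compound Poisson factor, so Lemma \ref{lem:poisson} applies to $f$ with $T=T_k$, $\lambda=\lambda_{i(k)}$ and $m=m_k$.

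\emph{Step 3: extrapolation.} Given $k_0$, choose a finite set $I$ of admissible $k\ge k_0$ with $|t|\le\sum_{k\in I}\ell_k\le|t|+1$. For $\mathbf j=(j_k)_{k\in I}$ with $0\le j_k\le4m_k$, put $T^{\mathbf j}=\prod T_k^{j_k}$. Then $T^{\mathbf j}f(x)=\E f(x+S_{\mathbf j})$, where $S_{\mathbf j}$ is a sum of independent jumps. Let $S$ be the sum belonging to $\mathbf j^0=(2m_k)$, and set
\[
x=x_0+tu-\E S,\qquad H(\mathbf j)=t+\sum_{k\in I}(j_k-2m_k)a_{i(k)} .
\]
Almost surely,
\[
|(x+S_{\mathbf j}-x_0)^\perp|\le|H(\mathbf j)|+12\eta(|t|+1).
\]
Since $B(x_0,r_0)+E\subset\mathcal Z$, it follows that $T^{\mathbf j}f(x)=0$ whenever $|H(\mathbf j)|\le2\eta$.

Start from $T^{\mathbf j^0}f(x)$ and go through $k\in I$ in increasing order. In every term with $|H|>2\eta$, replace $T_k^{2m_k}$ by the combination in Lemma \ref{lem:poisson}. Use the lower nodes if $t>0$ and the upper nodes if $t<0$. Each replacement moves $H$ toward zero by an amount between $\ell_k$ and $2\ell_k\le2\eta$. Because $\sum_{k\in I}\ell_k\ge|t|$, every final term has $|H|\le2\eta$ and vanishes.

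Before stage $k$, the coefficients have absolute sum at most $\exp(4\sum_{k'<k}2^{k'})\le e^{4m_k}$. That stage therefore adds an error of at most $e^{-m_k}$. We conclude that
\[
\big|\E f(x_0+tu+S-\E S)\big|\le\sum_{k\ge k_0}e^{-2^k}.
\]
The sets $A_{i(k)}$ are disjoint, $2m_k\le\lambda_{i(k)}$, and $a_{i(k)}\le2^{-k}$. Hence
\[
\E|S-\E S|^2\le\int_{|z|\le1,\ 0<|z^\perp|\le2^{-k_0}}|z|^2\,\nu(dz),
\]
which tends to zero as $k_0\to\infty$. Since $f$ is bounded and continuous, $f(x_0+tu)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bv}(ii)]
After a rotation, the first coordinate of $Y$ has bounded variation. Write $\mu=\mu_0*\pi_0$, where $\pi_0$ is the compound Poisson law of the jumps larger than one. Then $\wh\mu_0=e^{-\psi}$, where $\psi$ is smooth with polynomially bounded derivatives. For $\xi=(\xi_1,\xi')$,
\[
\operatorname{Re}\psi(\xi)\le\omega(|\xi_1|)+C_0|\xi'|^2,\qquad\omega(s)=4\int_{|z|\le1}\min(1,s^2z_1^2)\,\nu(dz).
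\]
The function $\omega$ is nondecreasing, and
\[
\int_0^\infty\omega(s)s^{-2}\,ds=8\int_{|z|\le1}|z_1|\,\nu(dz)<\infty .
\]

For any nondecreasing $\tilde\omega\ge0$ with $\int_1^\infty\tilde\omega(s)s^{-2}ds<\infty$, the Paley--Wiener construction \cite[Chapter IV]{Koosis} gives a nonzero real integrable function $h_0$ of compact support with $|\wh h_0(s)|\le Ce^{-\tilde\omega(|s|)}$. Apply it with $\tilde\omega(s)=\omega(s)+\sqrt s$, and define $h$ by
\[
\wh h(\xi)=i\xi_1e^{i\tau\xi_1}\,\wh h_0(\xi_1)^{d+2}\,e^{-(C_0+1)|\xi'|^2}.
\]
The function $h$ is real, nonzero, and supported in a slab that misses $\mathcal W$ when $\tau$ is large. The derivatives of $\wh h\,e^\psi$ up to order $d+1$ are integrable, so $\wh h\,e^\psi$ is the transform of a real integrable function. Compound Poisson laws are invertible under convolution among finite signed measures. We thus obtain a finite signed measure $\gamma\ne0$ with $\mu*\gamma=h\,dx$ and $\gamma(\R^d)=0$.

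It remains to realize a multiple of $\gamma$ as a difference of compound Poisson laws. Let $\bar\gamma$ be $|\gamma|$ normalized to mass one, and put $\nu_1=\sum_{k\ge1}k^{-2}\bar\gamma^{*k}$. Then $\nu_1*\nu_1\le C\nu_1$. The signed measures dominated by a multiple of $\nu_1$ therefore form a Banach algebra under convolution, and this algebra contains $\gamma$. With the exponential and logarithm defined by convolution power series, set
\[
\nu_2=\nu_1+\operatorname{Log}\big(\delta_0+t\,\gamma*\operatorname{Exp}(-\nu_1)\big).
\]
For small $t>0$ we have $|\nu_2-\nu_1|\le Ct\,\nu_1$, so $\nu_2\ge0$. Also $\operatorname{Exp}\nu_2=\operatorname{Exp}\nu_1+t\gamma$, so the two exponentials have equal mass. Their normalizations are distinct compound Poisson laws $\pi_1,\pi_2$. The difference $\mu*\pi_2-\mu*\pi_1$ is a multiple of $h\,dx$, which vanishes on $\mathcal W$.
\end{proof}

\end{document}
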